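# Sizing the Battery of a Mobile Charger under Lossy, Range-Limited Energy Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wireless charging vehicle tours a sensor network in the plane and charges some of the sensors, which pass energy on over lossy links. We ask how large its battery must be for every sensor to be served. We assume that sensors are linked exactly when they are within distance $r$, that links have efficiency at least $\theta$, that charging efficiencies differ by a factor of at most $\gamma$, and that no demand exceeds the cap on one sensor's charge. We give a randomized polynomial-time algorithm with approximation ratio $O((\gamma+\Delta^2)/\theta)$, where $\Delta$ is the largest number of sensors in a disk of radius $r$. Without the cap, the ratio is $O(\gamma/\theta)$ at any density. Although losses compound along paths, neither ratio depends on the number of sensors or hops. Unless P = NP, the dependence on $\gamma$ cannot be removed, and neither can the dependence on $\Delta$ under a cap. The method also gives a constant-factor approximation for the traveling salesman problem with polygonal pseudo-disk neighborhoods.**

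***Index Terms*—Mobile Charging, Energy Sharing, Unit Disk Graphs, Quasi-Uniform Sampling, Approximation Algorithm**

## I. Introduction

Energy sharing lets a sensor forward charge to its neighbors [2], so a wireless charging vehicle (WCV) can supply a network without visiting all of it. Liu et al. [1] formulated the joint choice of route, charges and transfers as the JOIN-ME problem: meet as much demand as possible with a given battery. They state a ratio of $\frac18(1-1/e)$ with a relaxed budget. It requires a battery larger than $2\sqrt2\,\alpha nd$, for $n$ sensors in a $d\times d$ field and travel cost $\alpha$. Such a battery pays for a visit to every sensor, and is about 47 times the default in their experiments.

Sharing matters most when the battery is far smaller. We therefore ask: *what is the smallest battery that serves the whole network, and can it be approximated within a factor independent of the network's size?*

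There are two obstacles. First, the places from which a sensor can be fed efficiently form a ball of the sharing network. In the plane these balls are thin, winding and overlapping. For tours through arbitrary overlapping connected regions, the best published ratio we know is $O(\log n)$ [4].

Second, links cross, and the network cannot simply be replaced by a planar spanner. Stretching loss distances by a factor $c$ turns an efficiency $\eta$ into $\eta^c$, so only additive errors are affordable. We show that the balls behave as in a planar graph up to an additive slack, and we give a rounding procedure that rarely spends this slack.

Under the assumptions in the abstract, our contributions are as follows. Write $\Lambda=(\gamma+\Delta^2)/\theta$, or $\Lambda=\gamma/\theta$ if charges are not capped.

- We approximate the smallest sufficient battery within a factor $O(\Lambda)$ (Corollary 1).
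- For JOIN-ME with any battery $B\ge\alpha r$, we come within a factor $1/(1-\varepsilon)$ of the optimal unmet demand, using a battery of size $O(\Lambda/\varepsilon)B$ (Theorem 2).
- Unless P = NP, no constant ratio is possible if $\gamma$ is unrestricted, or if $\Delta$ is unrestricted under a cap (Theorem 1).
- We obtain a constant ratio for tours through polygonal pseudo-disks (Theorem 3). Dumitrescu and Tóth [6] asked whether pseudo-disks admit one.

## II. Charging Model and Problem Formulation

### A. Charging Model

We use the model of [1] with continuous charges. Sensors $1,\dots,n$ and a base station $b$ occupy distinct points of the plane, and $|uv|$ is Euclidean distance. Sensor $j$ has demand $e_j>0$. Let $\eta^{\max}_{ij}$ be the largest product of link efficiencies along a path from $i$ to $j$, or $0$ if there is no path.

A *schedule* consists of a closed tour from $b$ through a set of sensors called *stops*, charges $0\le x_i\le E_{\max}$ that vanish outside the stops, and transfers $x_{ij}\ge0$. The residual energies
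$$\hat e_i=x_i+\sum_j x_{ji}\eta^{\max}_{ji}-\sum_j x_{ij}$$
must be nonnegative. Sensor $i$ is *served* if $\hat e_i\ge e_i$. The cost and utility are
$$C=\alpha\cdot(\text{tour length})+\sum_i x_i/\eta_i,\qquad U=\sum_i\min\{\hat e_i/e_i,1\}.$$

We assume the following throughout.

- **(A1)** Sensors $i,j$ are linked exactly when $|ij|\le r$. Each link has efficiency $\eta_{ij}\in[\theta,1]$, which may depend on the direction.
- **(A2)** The charging efficiencies $\eta_i\in(0,1]$ satisfy $\max_i\eta_i\le\gamma\min_i\eta_i$.
- **(A3)** $e_j\le E_{\max}\le\infty$ for all $j$.

The general model of [1] allows arbitrary links. Assumption (A1) is our reading of the distance limit in its experiments, where $\theta=0.985$, $\gamma\le1.4$, and (A3) holds.

### B. Problem Formulation

**Definition 1.** *$\mathrm{OPT}(B)$ is the largest utility of a schedule of cost at most $B$, and $n-\mathrm{OPT}(B)$ is the optimal unmet demand. The smallest sufficient battery $C^*$ is the least cost of a schedule that serves every sensor.*

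By (A3), $C^*$ is finite. As in [1], we pass to the loss distance $\delta(i,j)=-\ln\eta^{\max}_{ij}$, with $\delta(i,i)=0$. It satisfies the triangle inequality, and each link adds at most $\ln(1/\theta)$.

### C. Hardness of Approximation

**Theorem 1.** *Unless P = NP, no polynomial-time algorithm approximates $C^*$ within a constant factor in either of these classes:*

*(a) $\theta=\gamma=1$, with a finite cap and unrestricted $\Delta$;*

*(b) $\theta=1$ and $E_{\max}=\infty$, with unrestricted $\gamma$.*

*Proof:* Planar group TSP asks for a shortest tour meeting each of several finite point sets. It is NP-hard to approximate within any constant [7]. Let $N$ be the total size of the groups and $L^*>0$ the optimum.

By enumeration, we know a group point $b$ used by an optimal tour and its distance $D$ to the farthest point used. Discard the points farther than $D$ from $b$, move $b$ to the origin, and scale so that $D=N$. Then $2N\le L^*\le2N^2$, so additive errors of $O(N)$ are harmless.

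Let $\varphi$ be the piecewise linear function on $[-N,N]$ with $\varphi(k)=(-1)^k2N$ at the integers. The *track* of group $g$ is the graph of $\varphi+g/N$. Every track passes within distance $1$ of every group point, and different tracks are at least $1/(5N^2)$ apart.

Set $r=1/(10N^2)$. Place $R=O(N^4)$ sensors along each track, with consecutive ones within distance $r$. For each point of group $g$, mark a sensor of track $g$ within distance $2$ of it. Links are lossless, and the components of the network are the tracks.

(a) Add a cluster of $R+1$ sensors within distance $r/(10(R+1))$ of each marked sensor. Let $E_{\max}=1$ and all $\eta_i=1$. Give the sensors of each component equal demands summing to $R+1$. Serving a component takes at least $R+1$ stops, so the tour must enter one of its clusters. Conversely, visiting one whole cluster suffices.

Take $\alpha=N(R+1)$. Then $C^*/\alpha\le L^*+O(N)$, and a schedule of cost $C$ that serves everyone yields a group tour of length $C/\alpha+O(N)$.

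(b) Let $\alpha=1$, and give each component total demand $1$. Set $\eta_i=1$ at marked sensors and $\eta_i=N^{-3}$ elsewhere. Then $C^*\le L^*+O(N)=O(N^2)$, while serving a component without a marked stop costs at least $N^3$. For large $N$, a constant-factor solution therefore stops at a marked sensor of every track. This again yields a group tour of length $O(L^*)$. ∎

## III. The Rounding Algorithm

Scale so that $r=1$. Fix a battery $B\ge\alpha$ and $\varepsilon\in(0,1)$. We compute with real numbers, as is usual for geometric problems.

### A. Fractional Schedule

Let $w_{uv}$ be the fractional use of the segment $uv$, where $u,v$ are sensors or $b$. Let $y_{ij}$ be the fraction of $j$'s demand supplied from $i$, with $y_{ij}=0$ if $\delta(i,j)=\infty$. Write $w(\partial Y)$ for the weight of the pairs with exactly one end in $Y$, and put
$$W_0=B\cdot\min\{\max_i\eta_i,\ 2\Delta E_{\max}/\alpha\}.$$
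Over $w,y\ge0$, solve
$$
\begin{aligned}
\max\quad&\textstyle\sum_jU_j\\
\text{s.t.}\quad&U_j=\textstyle\sum_iy_{ij}\le1&&\text{for all }j,\\
&w(\partial Y)\ge2\textstyle\sum_{i\in Y}y_{ij}&&\text{for all $j$ and all sensor sets }Y,\\
&\alpha\textstyle\sum_{uv}w_{uv}|uv|\le B,\\
&\textstyle\sum_{i,j}y_{ij}e_j\exp\delta(i,j)\le W_0.
\end{aligned}\tag{1}
$$
The cut constraints are separated by one minimum cut for each $j$.

We filter the solution in the manner of [8]. Let $J=\{j:U_j\ge\varepsilon\}$. For $j\in J$, let $\rho_j$ be the least $\rho$ with $\sum_{i:\delta(i,j)\le\rho}y_{ij}\ge\varepsilon/2$. The *region* $R_j$ consists of the sensors $i$ with $\delta(i,j)\le\rho_j$ and the links between them, drawn as segments. It contains a best path from each such $i$ to $j$, so it is compact and connected. Put $\hat w=w/\varepsilon$ and $L=B/(\alpha\varepsilon)\ge1$.

### B. Route Planning

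**Backbone.** Let $p_j\in R_j$ be the position of sensor $j$, and let $a_j=\max\{1,\max_{x\in R_j}|xp_j|\}$. Let $D_j$ be the closed disk of radius $2a_j$ about $p_j$. Scan $J$ by increasing $a_j$, and keep $j$ if $D_j$ avoids $b$ and all disks kept so far. The backbone $T_0$ is a minimum spanning tree of $b$ and the kept centers.

A region is *near* if its distance from $T_0$ is at most $8$, and *far* otherwise.

**Squares.** Call a half-open dyadic square $Q$ of side $\ell(Q)\ge1$ *admissible* if $\operatorname{dist}(Q,T_0)\ge6\ell(Q)$. Let $\mathcal Q$ be the family of maximal admissible squares, which are pairwise disjoint. Let $Q^+$ be the set of points within distance $\ell(Q)$ of $Q$, and define
$$z_Q=\frac1{\ell(Q)}\sum_{uv}\hat w_{uv}\operatorname{len}(uv\cap Q^+).$$

Let $\mathcal V$ consist of the squares of $\mathcal Q$ that meet a link. Each link meets $O(1)$ of them. Define
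$$d(Q,j)=\min\{\delta(i,j): i\text{ is an endpoint of a link meeting }\partial Q\}.\tag{2}$$
Lemma 6 below rounds $z$ to a set $F\subseteq\mathcal V$.

**Stops.** Let $\mathcal N$ consist of $T_0$ and, for each $Q\in F$, the boundary $\partial Q$ and a shortest segment joining it to $T_0$. Partition the plane into cells of side $1/2$. From each cell containing a sensor within distance $9$ of $\mathcal N$, choose one sensor. The chosen sensors form the stop set $X$.

### C. Energy Sharing

Each $j\in J$ is fed along a best path from $X$. Where the cap binds, stops are added downstream, as described in Lemma 7.

> **Algorithm 1**
> 1. Solve (1), and compute $J$, the radii $\rho_j$ and the regions $R_j$.
> 2. Build $T_0$, the squares $\mathcal V$ and the weights $z$.
> 3. Sample $F$ by Lemma 6, applied to the far regions.
> 4. Attach $X$ to $\mathcal N$, double the resulting network, and shortcut it to a tour.
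> 5. Compute charges, transfers and extra stops by Lemma 7.

## IV. Theoretical Analysis

### A. Analysis of the Relaxation

**Lemma 1.** *The value of (1) is at least $\mathrm{OPT}(B)$. Moreover,*
$$n-|J|\le\frac{n-\mathrm{OPT}(B)}{1-\varepsilon},\qquad\sum_{j\in J}e_j\exp\rho_j\le\frac{2W_0}{\varepsilon}.$$

*Proof:* Take an optimal schedule. Keeping its charges and lowering no residual energy, choose the transfers to minimize $\sum x_{ij}$.

Then no sensor $k$ both receives and sends. Indeed, suppose $x_{ik},x_{kj}>0$. For small $t>0$, decrease $x_{ik}$ by $t$, decrease $x_{kj}$ by $t\eta^{\max}_{ik}$, and increase $x_{ij}$ by $t$, omitting the last change if $i=j$. No residual falls and the sum decreases. (Transfers of efficiency zero are already excluded by minimality.)

Set $y_{ij}=x_{ij}\eta^{\max}_{ij}/e_j$ for $i\ne j$, and $y_{ii}=(x_i-\sum_jx_{ij})/e_i$. These are nonnegative, vanish unless $i$ is a stop, and satisfy $\sum_iy_{ij}=\hat e_j/e_j$. Scale down each such sum that exceeds $1$. Let $w$ count the segments of the tour. The first three constraints of (1) hold.

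The left side of the last constraint is at most $\sum_ix_i\le B\max_i\eta_i$. Also, the tour splits into at most $B/(2\alpha)+1\le2B/\alpha$ arcs of length at most $2$, each contained in a unit disk. It thus has at most $2\Delta B/\alpha$ stops, and $\sum_ix_i\le W_0$. This proves the first claim.

Each $j\notin J$ contributes more than $1-\varepsilon$ to $\sum_j(1-U_j)$, which gives the bound on $n-|J|$. For $j\in J$, the sensors with $\delta(i,j)\ge\rho_j$ carry $y$-mass at least $\varepsilon/2$, which gives the last bound. ∎

### B. Analysis of the Route

Let $P$ be the set of sensors together with $b$. This subsection uses only that the $R_j$ are compact connected sets with $p_j\in R_j$, and the following consequence of (1).

**(R)** *$\sum\hat w_{uv}|uv|\le L$, and $\hat w(\partial Y)\ge1$ whenever $P\cap R_j\subseteq Y\subseteq P\setminus\{b\}$.*

Suppose $f:\mathbb R^2\to[0,1]$ vanishes on $R_j$ and $f(b)=1$. Integrating (R) over the level sets of $f$ gives
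$$\sum_{uv}\hat w_{uv}|f(u)-f(v)|\ge1.\tag{3}$$

**Lemma 2.** *The backbone has length at most $6L$, and $\operatorname{dist}(p_j,T_0)\le4a_j$ for all $j$.*

*Proof:* A rejected disk contains $b$ or meets a kept disk that is no larger. This gives the distance bound.

For a kept $j$, apply (3) to $|xp_j|/a_j-1$, truncated to $[0,1]$. This gives $a_j\le\sum\hat w_{uv}\operatorname{len}(uv\cap D_j)$. The kept disks are disjoint, so $\sum_{j\text{ kept}}a_j\le L$.

Let $Z$ be the vertex set of $T_0$, and let $g=\operatorname{dist}(\cdot,Z)$. For $t>0$, join the points of $Z$ at distance at most $t$. The length of $T_0$ is the integral over $t$ of the number of components not containing $b$. Components in which every center has $a_j>t/2$ contribute at most $2\sum_{j\text{ kept}}a_j\le2L$.

For each remaining component $K$, let $Y_K=\{v\in P:\operatorname{dist}(v,K)\le t/2\}$. These sets are disjoint, and $\hat w(\partial Y_K)\ge1$ by (R).

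Suppose $u\in Y_K$ and $v\notin Y_K$. Then $\operatorname{dist}(u,K)=g(u)\le t/2$. Either $g(v)>t/2$, or the point of $Z$ nearest to $v$ lies in another component. In both cases
$$2\min\{g(u),g(v)\}\le t<g(u)+g(v)+|uv|.$$
So $uv$ is cut only for $t$ in an interval of length at most $2|uv|$, and by at most two sets at a time. The remaining components therefore contribute at most $4L$. ∎

**Lemma 3.** *We have $\operatorname{dist}(Q,T_0)\le15\ell(Q)$ for $Q\in\mathcal Q$, and $\sum_Q\ell(Q)z_Q\le32L$. A far region $R_j$ meets the boundary of every square of $\mathcal Q$ that it meets, and*
$$\sum_{Q:\,Q\cap R_j\ne\emptyset}z_Q\ge1.$$

*Proof:* Write $h=\operatorname{dist}(\cdot,T_0)$ and $\ell=\ell(Q)$. The parent of $Q$ is not admissible, so $6\ell\le h\le15\ell$ on $Q$, and $5\ell\le h\le16\ell$ on $Q^+$. Hence a point lies in $Q^+$ for at most two side lengths, and for at most $16$ squares of each. This gives $\sum\ell(Q)z_Q\le32L$.

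Every point with $h\ge8$ lies in an admissible unit square, so $\mathcal Q$ covers each far region. If $R_j$ lay in the interior of $Q$, then $a_j\le\sqrt2\,\ell$. Lemma 2 would give $h(p_j)\le4\sqrt2\,\ell<6\ell$, a contradiction. The claim about boundaries follows from connectedness.

Finally, let $f_Q=\min\{1,\operatorname{dist}(\cdot,Q)/\ell(Q)\}$, and let $f$ be the minimum of $f_Q$ over the squares meeting $R_j$. Then $f$ vanishes on $R_j$ and $f(b)=1$. Summing over the same squares,
$$|f(u)-f(v)|\le\sum_Q\operatorname{len}(uv\cap Q^+)/\ell(Q).$$
Now apply (3). ∎

A far region is not a single point, by Lemma 2, so it is a union of links. Lemma 3 and (2) therefore give
$$\sum_{Q\in\mathcal V:\,d(Q,j)\le\rho_j}z_Q\ge1\qquad\text{for every far }R_j.\tag{4}$$

### C. Analysis of Crossing Links

**Definition 2.** *A function $d(Q,j)\in[0,\infty]$, defined for $Q$ in a finite set $\mathcal V$ and finitely many $j$, is **$\kappa$-planar** if the following graph is planar for every $\mathcal A\subseteq\mathcal V$. Its vertex set is $\mathcal A$. Two elements $Q,Q'$ are adjacent if, for some $j$ and finite $\rho$,*
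$$d(Q,j),\,d(Q',j)\le\rho\quad\text{and}\quad d(Q'',j)>\rho+\kappa\ \text{ for all other }Q''\in\mathcal A.$$

**Lemma 4.** *The function (2) is $\kappa$-planar for $\kappa=1+3\ln(1/\theta)$.*

*Proof:* Consider an edge $\{Q,Q'\}$ with witness $(j,\rho)$. Choose a link meeting $\partial Q$ with an endpoint $i$ such that $\delta(i,j)=d(Q,j)$. This link, together with a best path from $i$ to $j$, is the *arm* of $Q$. Define the arm of $Q'$ likewise. Every link of the arm of $Q$ has an endpoint $v$ with
$$\delta(i,v)+\delta(v,j)\le\rho.\tag{5}$$

The arm misses the boundary of every square $Q''\in\mathcal A\setminus\{Q,Q'\}$, since otherwise $d(Q'',j)\le\rho$. It is connected and contains a point of $\partial Q$, which is not interior to $Q''$. So it misses $Q''$ entirely.

Suppose this arm meets an arm of an edge that has neither $Q$ nor $Q'$ as an endpoint. Let the second arm have data $i',j',\rho'$. Two links then share a point. Each has an endpoint within $1/2$ of that point, and by (A1) these endpoints are equal or linked. Hence the endpoints $v,v'$ supplied by (5) are at most three hops apart.

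By symmetry, assume $\delta(i,v)\le\delta(i',v')$. Then
$$d(Q,j')\le\delta(i,v)+\kappa+\delta(v',j')\le\rho'+\kappa,$$
which contradicts the choice of $(j',\rho')$.

Draw each edge from the center of $Q$ straight to its arm on $\partial Q$, along the two arms, and on to the center of $Q'$. Edges without a common endpoint are disjoint, and no edge passes through another center. Perturb the drawing into general position. By the Hanani–Tutte theorem [13], a graph drawn so that independent edges cross an even number of times is planar. ∎

### D. Analysis of the Sampling

We adapt quasi-uniform sampling [9], [10], which repeatedly halves a fractional solution. Its analysis needs a bound on the number of distinct small balls, and Definition 2 does not supply one. Spending the slack $\kappa$ in every round would cost a factor $\exp\kappa$ per round. Instead, each sensor will spend it only with small probability.

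Let $d$ be $\kappa$-planar, and let $V$ be a multiset of copies of elements of $\mathcal V$. Let $K(j,\rho)$ be the set of copies with $d(\cdot,j)\le\rho$. For a large real $m$, put $m'=m/2-m^{2/3}$. Call a pair
$$(A,A^+)=(K(j,\rho),K(j,\rho+\kappa))$$
*stable* if $|A|\ge m$ and $|A^+|\le2|A|$. There are polynomially many distinct pairs.

Let $H$ contain each copy independently with probability $1/2$. If $S\subseteq V$ and $|S|\ge k\ge m$, then Hoeffding's inequality, applied to $\lceil k\rceil$ copies of $S$, gives
$$\Pr[|S\cap H|<m']\le\exp(-k^{1/3}).\tag{6}$$

**Lemma 5.** *If $m$ exceeds an absolute constant, we can compute from $H$, in polynomial time, a set $G\subseteq V$ with two properties. Each copy lies in $G$ with probability at most $m^{-2}$. Every stable pair satisfies $A\cap G\ne\emptyset$ or $|A^+\cap H|\ge m'$.*

*Proof:* Call two copies in $V'\subseteq V$ *isolated in $V'$* if some stable pair has both in $A$ and no other copy of $V'$ in $A^+$. There are at most $4|V'|$ isolated pairs. Indeed, copies of one element lie in the same balls. So isolated copies of different elements correspond injectively to edges of a graph in Definition 2, and isolated copies of the same element form a matching.

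*Ordering.* For $k=m,2m,4m,\dots$, a stable pair has *class $k$* if $k\le|A|<2k$. In that case $|A^+|<4k$. Let $\Gamma_k$ join two copies when both lie in the set $A$ of a class-$k$ pair.

Following [11], sample any $V''\subseteq V$ at rate $1/(8k)$. Each edge of $\Gamma_k$ within $V''$ becomes isolated in the sample with probability at least $\frac12(8k)^{-2}$. The expected number of isolated pairs is at most $4|V''|/(8k)$. Hence $V''$ spans at most $64k|V''|$ edges.

By repeatedly removing a copy of least degree, we order $V$ so that each copy $q$ has at most $128k$ later neighbors. Let $N_q$ consist of $q$ and these neighbors. Let $\mathcal H_q$ be the family of class-$k$ pairs whose set $A$ has first copy $q$. For these pairs, $A\subseteq N_q$.

Put $q$ into $G$ if, for some class, a pair in $\mathcal H_q$ has $|A^+\cap H|<m'$. The second property is immediate.

*Counting.* A family of pairs *shatters* a set $Z$ if, for each $Z'\subseteq Z$, some pair has $Z'\subseteq A$ and $A^+\cap Z=Z'$. A shattered set of size $10$ would contain $45>40$ isolated pairs. So $\mathcal H_q$ shatters $k^{O(1)}$ subsets of $N_q$.

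We claim that there is a family $\mathcal S$ of $\exp O(\log^2k)$ sets, independent of $H$, such that each pair in $\mathcal H_q$ has $A\subseteq S\subseteq A^+$ for some $S\in\mathcal S$. This is the disambiguation lemma of Alon et al. [12], whose argument we repeat.

For a family $\mathcal H$, let $\sigma(\mathcal H)$ count the subsets of $N_q$ that it shatters. For a copy $a$, let $\mathcal H^1$ contain the pairs with $a\in A$, and $\mathcal H^0$ those with $a\notin A^+$. Neither subfamily shatters a set containing $a$. If both shatter $Z$, then $\mathcal H$ shatters $Z\cup\{a\}$. Thus $\sigma(\mathcal H^0)+\sigma(\mathcal H^1)\le\sigma(\mathcal H)$.

Given a pair, start with $\mathcal H=\mathcal H_q$ and scan $N_q$ to build $S\subseteq N_q$. At $a$, guess $a\in S$ if $\sigma(\mathcal H^1)\ge\sigma(\mathcal H^0)$, and guess $a\notin S$ otherwise. If the pair belongs to the subfamily opposite to the guess, reverse the guess and replace $\mathcal H$ by that subfamily.

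The result satisfies $A\subseteq S\subseteq A^+$. Each reversal at least halves $\sigma(\mathcal H)$, which stays positive. So there are $O(\log k)$ reversals, and their positions determine $S$. This proves the claim.

If class $k$ puts $q$ into $G$, then some $S\in\mathcal S$ with $|S|\ge k$ has $|S\cap H|<m'$. By (6), this has probability at most $\exp(O(\log^2k)-k^{1/3})\le k^{-3}$. Summing over the classes gives at most $m^{-2}$. ∎

**Lemma 6.** *Let $d$ be $\kappa$-planar with $\kappa\ge1$. Suppose $z\ge0$ and finite radii $\rho_j$ satisfy $\sum_{d(Q,j)\le\rho_j}z_Q\ge1$ for all $j$. In time polynomial in the input size and $\kappa$, we can sample $F\subseteq\mathcal V$ such that*
$$\Pr[Q\in F]=O(\kappa^3)z_Q,\qquad\mathbb E\exp d(F,j)\le2\exp\rho_j,$$
*where $d(F,j)=\min_{Q\in F}d(Q,j)$. In particular, $d(F,j)$ is always finite.*

*Proof:* Truncate each $z_Q$ at $1$. Put $m_*=c\kappa^3$ for a large absolute constant $c$, and $m_0=\max\{|\mathcal V|,m_*\}$. Let $V_0$ contain $\lfloor2m_0z_Q\rfloor$ copies of $Q$. Each ball $K(j,\rho_j)$ then has at least $m_0$ copies.

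While $m_t>m_*$, apply Lemma 5 to $V_t$ with $m=m_t$. Add $G$ to $F$, and set $V_{t+1}=H$ and $m_{t+1}=m_t'$. When the loop ends, add all remaining copies to $F$.

*Inclusion probabilities.* We have $m_{t+1}=\frac12m_t(1-2m_t^{-1/3})$. Over the executed rounds, $\sum_t2m_t^{-1/3}\le10m_*^{-1/3}\le1/2$. A copy therefore survives to $V_t$ with probability $2^{-t}\le2m_t/m_0$. It enters $F$ with probability at most
$$\sum_t\frac{2m_t}{m_0}\,m_t^{-2}+\frac{2m_*}{m_0}\le\frac{3m_*}{m_0}.$$
Hence $\Pr[Q\in F]\le6m_*z_Q$.

*Distances.* Fix $j$. We maintain a radius $\rho$, initially $\rho_j$, such that either $d(F,j)\le\rho$ or $K(j,\rho)$ has at least $m_t$ copies in $V_t$. In the first case $\rho$ stays fixed.

In the second case, condition on the history before round $t$, and put $n_i=|K(j,\rho+i\kappa)|$ for $i\ge0$. Let $i_0$ be the first index with $n_{i_0+1}\le2n_{i_0}$. The pair at radius $\rho+i_0\kappa$ is stable.

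Let $I\ge0$ be the least integer such that $K(j,\rho+I\kappa)$ meets $G$ or contains at least $m_{t+1}$ copies of $H$. Increase $\rho$ by $I\kappa$, which preserves the invariant.

Lemma 5 gives $I\le i_0+1$. For $i\le i_0$ we have $n_i\ge2^im_t$. By (6) and $2^{i/3}\ge(i+1)/2$, every integer $i\ge0$ therefore satisfies
$$\Pr[I>i]\le\exp\bigl(-(i+1)m_t^{1/3}/2\bigr).$$
Since $\kappa\le m_t^{1/3}/4$ and $m_t$ is large,
$$\mathbb E\exp(\kappa I)\le1+\sum_{i\ge0}\exp\bigl(-(i+1)m_t^{1/3}/4\bigr)\le1+1/m_t.$$

Over all rounds, $\mathbb E\exp\rho$ grows by a factor of at most $\prod_t(1+1/m_t)\le2$. The final $m_t$ is positive and all remaining copies enter $F$, so $d(F,j)\le\rho$ at the end. ∎

### E. Analysis of the Charging Cap

Write $\delta(X,j)=\min_{i\in X}\delta(i,j)$.

**Lemma 7.** *Suppose a tour visits $X$, and $W=\sum_{j\in J}e_j\exp\delta(X,j)$ is finite. In polynomial time we can find a schedule that serves $J$, has total charge at most $W$, and lengthens the tour by at most $2\Delta W/E_{\max}$.*

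*Proof:* Take a forest of best paths rooted at $X$. Define the load of a sensor by
$$\lambda_v=e_v\mathbf 1[v\in J]+\sum_{c\text{ child of }v}\lambda_c/\eta_{vc}.$$
The loads of the roots sum to $W$.

Process the forest from the roots down. Suppose $v$ receives $g_v\le\lambda_v$ from its parent, with $g_v=0$ at roots. Charge it with $x_v=\min\{E_{\max},\lambda_v-g_v\}$. It now holds either exactly $\lambda_v$, or an amount between $E_{\max}$ and $\lambda_v$. By (A3), it can keep its own demand if $v\in J$. It passes on the rest so that no child $c$ receives more than $\lambda_c$. Then
$$\sum_c(\lambda_c-g_c)\le\sum_c\frac{\lambda_c-g_c}{\eta_{vc}}=\lambda_v-g_v-x_v.$$
By induction, the subtree of $v$ is charged at most $\lambda_v-g_v$. The total charge is thus at most $W$.

A non-root is charged only if its parent was charged exactly $E_{\max}$. There are at most $W/E_{\max}$ such parents, each with at most $\Delta$ children. Each new stop is reached from its parent by a detour of length at most $2$. ∎

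### F. Approximation Ratio

**Theorem 2.** *Assume (A1)–(A3), $B\ge\alpha r$ and $0<\varepsilon<1$. In expected polynomial time we can find a schedule of cost $O(\Lambda/\varepsilon)B$ that serves all but at most $(n-\mathrm{OPT}(B))/(1-\varepsilon)$ sensors. The schedule respects the cap $E_{\max}$ exactly.*

*Proof:* Lemma 6 applies by (4) and Lemma 4. By Lemmas 2, 3 and 6, the connected network $\mathcal N$ satisfies
$$\mathbb E\operatorname{len}(\mathcal N)\le6L+19\,\mathbb E\sum_{Q\in F}\ell(Q)=O(\kappa^3L).$$
It can be covered by $O(\operatorname{len}(\mathcal N)+1)$ unit disks, so $|X|=O(\operatorname{len}(\mathcal N)+1)$. Every stop is within distance $10$ of $\mathcal N$. The tour in Step 4 therefore has expected length $O(\kappa^3L)$.

Every sensor within distance $9$ of $\mathcal N$ is a stop or is linked to one. If $R_j$ is near, some such sensor $i$ has $\delta(i,j)\le\rho_j$. If $R_j$ is far, some such sensor has $\delta(i,j)=d(F,j)$. By Lemmas 6 and 1,
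$$\mathbb EW\le\frac2\theta\sum_{j\in J}e_j\exp\rho_j\le\frac{4W_0}{\theta\varepsilon}.$$

By Lemma 7 and the definition of $W_0$, the expected cost is at most
$$O(\alpha\kappa^3L)+\frac{\mathbb EW}{\min_i\eta_i}+\frac{2\alpha\Delta\,\mathbb EW}{E_{\max}}\le\Bigl(O(\kappa^3)+\frac{4\gamma}\theta+\frac{16\Delta^2}\theta\Bigr)\frac B\varepsilon.$$
The last term is absent if $E_{\max}=\infty$, and $\kappa^3=O(1/\theta)$.

Every run serves $J$, whose size is bounded in Lemma 1. Repeat until the cost is at most twice the displayed bound. By Markov's inequality, this takes at most two runs in expectation. ∎

**Corollary 1.** *Under (A1)–(A3), a schedule that serves every sensor at cost $O(\Lambda)C^*$ can be found in expected polynomial time.*

*Proof:* We return the cheapest candidate that serves everyone, from two lists.

The first list applies Theorem 2 with $\varepsilon=1/2$ and $B=\alpha r,2\alpha r,4\alpha r,\dots$, until $B$ covers the cost of charging every sensor directly. If $C^*\ge\alpha r$, one of these values lies in $[C^*,2C^*]$. For it, $\mathrm{OPT}(B)=n$, and the claim follows.

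The second list has a candidate for each $k$. It visits the $k$ sensors nearest to $b$ by out-and-back trips, and finds the cheapest charges by linear programming.

Suppose $C^*<\alpha r$, and let $t<r/2$ be the distance from $b$ to the farthest optimal stop. Visiting all sensors within distance $t$ includes all optimal stops and has length at most $2t\Delta$. This gives ratio $\Delta$. Without a cap, take $k=1$ instead. The nearest sensor is equal or linked to every optimal stop, so forwarding their charges from it gives ratio $\gamma/\theta$. ∎

## V. Application to Pseudo-Disk Neighborhoods

Simple polygons form a family of *pseudo-disks* if the boundaries of any two meet in at most two points.

**Theorem 3.** *Given $n$ polygonal pseudo-disks, a tour that meets all of them and is at most a constant times longer than the shortest one can be found in expected polynomial time.*

*Proof:* Let $L^*$ be the optimum. Find a smallest closed axis-parallel square $\Sigma$ that meets every region, by searching an arrangement of planes in its three parameters. Its side $s$ is at most $L^*/2$, and $\partial\Sigma$ meets every region not contained in its interior. We are done if $s=0$ or no region lies in the interior.

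Otherwise keep only the interior regions, scale so that $s=n$, and choose $b$ in one of them. Take an optimal tour with a vertex in each region, and add a doubled segment from it to $b$. Unit weights on these segments satisfy (R) with $L=O(L^*)$, where $P$ is their vertex set.

The constructions of $T_0$ and $\mathcal Q$ do not use the weights, so we can carry them out. Join each near region to $T_0$, at total cost at most $8n=O(L^*)$.

Let $\mathcal V$ be the $O(n^2)$ squares of $\mathcal Q$ that meet $\Sigma$. For a far region $R_j$, set $d(Q,j)=0$ if $Q$ meets $R_j$, and $d(Q,j)=\infty$ otherwise. By Lemma 3, linear programming finds $z$ satisfying (4), with $\rho_j=0$ and $\sum\ell(Q)z_Q\le32L$.

We use a lemma of Pinchasi, as stated in [14, Lemma 32]. Take finitely many pairwise disjoint connected sets, and join two of them when a member of a given pseudo-disk family meets exactly those two. The resulting graph is planar. Thus $d$ is $1$-planar in the sense of Definition 2.

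Lemma 6 now gives squares that meet every far region and have expected total side length $O(L^*)$. By Lemma 3, their boundaries also meet these regions. Connect these boundaries and $\partial\Sigma$ to $T_0$, and double the network. Repeat the sampling until the total side length is $O(\sum\ell(Q)z_Q)$. ∎

## VI. Related Work

Work on charging with multi-hop transfer has followed two lines. Liu et al. [1] rely on submodular maximization under a routing constraint [18]. Wang et al. [3] treat charging cost and moving cost as separate objectives and approximate them in consecutive steps. We know of no earlier guarantee for the total battery under lossy, range-limited sharing that is independent of the network size.

For tours through neighborhoods, Mata and Mitchell [4] gave an $O(\log n)$ ratio for connected regions. Constant ratios are known for disjoint connected regions [5] and for arbitrary disks [6]. Our squares are a version of the stratified grids in those two papers, and the reduction to weighted hitting set is due to Dumitrescu and Tóth [6]. Greedy selection of disjoint regions also appears there. Lemmas 2 and 3 carry out these steps against a fractional tour, which lets us trade travel against energy loss.

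Quasi-uniform sampling is due to Varadarajan [9] and Chan et al. [10]. Browne and Chang [15] recently used it for weighted distance domination in planar graphs. Path-exchange arguments like that of Lemma 4 were used to bound the VC-dimension of balls in planar graphs [16] and unit disk graphs [17]. The main new step here is Lemma 6, which needs planarity only up to an additive slack and controls an exponential moment of the resulting distances.

## VII. Conclusion

For range-limited sharing, the smallest sufficient battery can be approximated within a factor that depends only on link efficiency, the spread of charging efficiencies and, under a cap, the local density. The last two dependences cannot be removed unless P = NP. The constants are large, and we report no simulations. Theorem 2 enlarges the battery, so it does not give a constant ratio for JOIN-ME under a strict budget. We leave that question, and the best dependence on $\Delta$, unresolved.
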